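# How far adjacent minors can weaken low rank in two-way contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlini and Rapallo weakened the independence model by imposing only some of its adjacent $2\times2$ minors. They proved that the resulting models of strictly positive tables are log-linear, and proposed passing to larger minors. We find the largest order of the minors for which such models can always be parametrized. Every model of order $3$ is a finite disjoint union of rationally parametrized pieces. For each order $k\ge4$, every hypersurface defined over $\mathbb Q$, near any real point where the gradient of its equation is nonzero, occurs up to affine factors as an open part of a model, for a suitable table size and set of minors. In particular, some of these models are not covered by countably many rational parametrizations, and some have open parts containing no table with rational entries. If the entries are arbitrary real or complex numbers, the same transition occurs between orders $2$ and $3$. The construction goes through representations of fundamental groups of $3$-manifolds.

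## 1. Introduction

A strictly positive table has rank one as soon as its adjacent $2\times2$ minors vanish. Carlini and Rapallo [5] used this fact to describe local patterns of independence: one chooses a set $\mathcal B$ of adjacent minors and sets only those to zero. Whatever $\mathcal B$ is, the model has a monomial parametrization and codimension $\#\mathcal B$, and their methods of estimation and testing rest on these two properties. Motivated by a latent class model for DNA alignments, they closed their paper by proposing to study minors of higher order.

The algebra of adjacent minors is best understood in order two. Hoşten and Sullivant [9] described the minimal primes for the set of all adjacent $2\times2$ minors, and also for the set of all maximal adjacent minors. Subsets of adjacent $2\times2$ minors are studied by Herzog and Hibi [7] and, more recently, in [8]. When the positions of the minors can be chosen freely, arbitrary varieties appear through Mnëv's universality theorem [11]; see [6] for determinantal varieties and [2] for Gaussian conditional independence models. Those constructions do not respect adjacency, which only lets an equation involve neighboring cells. Strict positivity is a further restriction, and in order two it removes all components but one.

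In this paper we show that the parametrization theorem of [5] survives for one more order, and no further. In order $3$, finitely many rational parametrizations always suffice. In each order $k\ge4$, take any polynomial with rational coefficients and any real zero at which its gradient does not vanish. We construct a model that near one of its points is isomorphic, up to affine factors, to the hypersurface near that zero. This part of the model is smooth, and its dimension is larger than the count of equations predicts. For tables with unrestricted entries the corresponding threshold is $k=3$.

The proof has two parts. First, adjacent minors of order $k$ can reproduce locally the space of representations in $\mathrm{PGL}_{k-1}$ of the fundamental group of any closed orientable $3$-manifold. Second, these spaces contain all hypersurfaces in the sense above. The closest precedent for the second part is the universality theorem of Kapovich and Millson [10], which even covers singular points. It concerns $\mathrm{PO}(3)$ and $\mathrm{SL}_2$ and does not assert that the manifold is orientable, so we give a separate argument.

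Section 2 defines the models, and Section 3 treats the small orders. In Section 4 we build tables from a combinatorial object that we call a schedule. Section 5 obtains schedules from $3$-manifolds and constructs the manifolds we need. The main theorem and two examples are in Section 6, and Section 7 lists some open questions.

## 2. Definitions

Let $\Delta$ be the set of $I\times J$ tables with strictly positive entries that sum to one. An *adjacent minor of order $k$* is the determinant of a submatrix on $k$ consecutive rows and $k$ consecutive columns. Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and the topology is the Euclidean one.

**Definition 2.1.** Let $\mathcal B$ be a set of adjacent minors of order $k$, and let $W_{\mathcal B}(\mathbb K)\subseteq\mathbb K^{I\times J}$ be its zero set. The *weakened model of order $k$* defined by $\mathcal B$ is
$$V_{\mathcal B}=W_{\mathcal B}(\mathbb R)\cap\Delta .$$

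For $k=2$ these are the models of [5]. In general, $V_{\mathcal B}$ contains every table in $\Delta$ of rank less than $k$.

**Example 2.2.** Both adjacent minors of order $3$ vanish on
$$\frac1{14}\begin{pmatrix}1&1&1&2\\2&1&1&1\\1&1&1&1\end{pmatrix},$$
although the table has rank $3$. Proportional adjacent columns, which are responsible here, will be our basic tool.

We call a map *regular* if its coordinates are quotients of polynomials with rational coefficients, with denominators that do not vanish on its domain. An *isomorphism* is a regular bijection with a regular inverse. Projective spaces and the groups $\mathrm{PGL}_r$ are handled through their standard affine charts.

**Definition 2.3.** Two pointed sets are *stably equivalent*, written $(X,x)\approx(Y,y)$, if a neighborhood of some point $(x,a)\in X\times\mathbb K^m$ is isomorphic to a neighborhood of some point $(y,a')\in Y\times\mathbb K^{m'}$, by a map that sends the first point to the second.

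This is an equivalence relation. It disregards parameters that vary freely in an open set.

## 3. Minors of small order

The first statement is a familiar property of binomial equations; compare [7]. We include its short proof.

**Lemma 3.1.** *If $\mathcal B$ has order $2$, then $W_{\mathcal B}(\mathbb K)$ is a finite disjoint union of sets isomorphic to $(\mathbb K\setminus\{0\})^d$, for various $d$.*

*Proof.* Group the points according to their set $Z$ of zero cells, and consider a nonempty group. Each minor in $\mathcal B$ either avoids $Z$ or has a cell of $Z$ in both of its monomials. The minors of the second kind vanish automatically. Those of the first kind have distinct lower right cells. Solving for these cells in lexicographic order expresses them as Laurent monomials in the remaining nonzero entries, which are free. ∎

**Theorem 3.2.** *Every weakened model of order $3$ is a finite disjoint union of sets, each isomorphic to an open subset of a real affine space.*

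*Proof.* Normalize positive tables by $p_{1,1}=1$ instead of by their sum; this is an isomorphism. Put
$$D_{i,j}=p_{i,j}p_{i+1,j+1}-p_{i,j+1}p_{i+1,j}.$$
Send $p$ to the triple consisting of its first row, its first column and the matrix $D$. This map is an isomorphism onto an open subset of $\mathbb R^{I+J-2}\times\mathbb R^{(I-1)\times(J-1)}$, because it is inverted by the recursion
$$p_{i+1,j+1}=(D_{i,j}+p_{i,j+1}p_{i+1,j})/p_{i,j}.$$
Let $m_{i,j}$ be the adjacent minor of order $3$ with upper left cell $(i,j)$. The Desnanot–Jacobi identity gives
$$p_{i+1,j+1}\,m_{i,j}=D_{i,j}D_{i+1,j+1}-D_{i,j+1}D_{i+1,j}.$$
Since $p_{i+1,j+1}>0$, the model becomes an open subset of $\mathbb R^{I+J-2}\times W_{\mathcal B'}(\mathbb R)$, where $\mathcal B'$ is a set of adjacent minors of order $2$ of $D$. Lemma 3.1 completes the proof. ∎

In particular, tables with rational entries are dense in every model of order $2$ or $3$.

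## 4. Tables built from schedules

From now on $r=k-1\ge2$. We need two facts from linear algebra. The first is standard in the theory of $\mathrm{SL}_r$-tilings [1].

**Lemma 4.1.** *Let $P$ have at least $r$ rows and $r$ columns, and suppose that none of its adjacent minors of order $r$ vanishes. Then its adjacent minors of order $r+1$ all vanish if and only if $P$ has rank $r$.*

*Proof.* There is a matrix of rank $r$ with the same first $r$ rows and first $r$ columns as $P$. A vanishing adjacent minor of order $r+1$ determines its lower right entry, whose cofactor is nonzero. So if all these minors vanish, the two matrices agree by induction. The converse is clear. ∎

**Lemma 4.2.** *Let $c_1,\dots,c_m\in\mathbb K^k$, with $m\ge k$, and suppose that any $k$ consecutive vectors are independent. Put $H_s=\langle c_s,\dots,c_{s+k-2}\rangle$. For $s\le\min(k,m-k+2)$,*
$$H_1\cap\dots\cap H_s=\langle c_s,\dots,c_{k-1}\rangle,$$
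*where the right side is zero if $s=k$.*

*Proof.* The case $s=1$ is trivial. Since $c_s,\dots,c_{s+k-1}$ are independent, $\langle c_s,\dots,c_{k-1}\rangle\cap H_{s+1}=\langle c_{s+1},\dots,c_{k-1}\rangle$. This is the induction step. ∎

### Schedules

A schedule acts on lists of symbols called *strands*. We write each list from top to bottom.

**Definition 4.3.** Let $g\ge1$. A *schedule* starts from one list of two strands and performs finitely many steps of the following kinds:

- *add* a new strand at the top or at the bottom of a list;
- *delete* the top or the bottom strand of a list;
- *tie* the top and bottom strands of a list, leaving the list unchanged;
- *split* the single list into consecutive sublists $L_0,\dots,L_g$;
- *merge* the current lists $L_0,\dots,L_g$ by concatenating them in this order.

There is exactly one split, and later exactly one merge. Every list must contain at least two strands at all times.

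**Definition 4.4.** A *realization* of a schedule $\mathcal S$ consists of matrices $A_0,\dots,A_g\in\mathrm{GL}_r(\mathbb K)$ and, for each strand, a hyperplane $\ell$ in the space $\mathbb K^r$ of row vectors. At the merge, the hyperplane $\ell$ of each strand in $L_s$ is replaced by $\ell A_s$. At every tie, the current hyperplanes of the two tied strands are required to be equal. The set of realizations is denoted by $R(\mathcal S)$.

### The set of minors

Order all strands of $\mathcal S$ by inserting each new strand immediately next to the one beside which it was added. At every time, this order agrees with the order inside each list and with the order of the lists. Assign to the $\nu$-th strand the *band* of $r-1$ rows
$$2r\nu+1,\ \dots,\ 2r\nu+r-1 .$$
Consecutive bands are separated by $r+1$ rows.

Assign to time $\tau$, meaning the state after $\tau$ steps, the $6r$ columns $5r\tau+1,\dots,5r\tau+6r$. Consecutive times share $r$ columns. The middle $4r$ columns belong to time $\tau$ alone.

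Each list at time $\tau$ defines a rectangular *block*. It uses the columns of time $\tau$, and all rows from the band of the top strand to the band of the bottom strand, both included. Blocks of the same time are disjoint. Blocks of consecutive times overlap exactly when one list continues the other, possibly through the split or the merge. Their row sets are then nested, so the overlap has $r$ columns and at least $r$ rows.

Form a graph by joining overlapping blocks. Deleting the $g+1$ edges at the merge leaves two trees, one before the merge and one after it.

Suppose that step $\tau$ is a tie, and let $Q$ be the block of the tied list at time $\tau$. Divide the middle columns of $Q$ into two groups of $2r$ consecutive columns. For each group and each of the two tied strands, form a *pin*: the $k\times(2k-2)$ array on those columns whose rows are the band of the strand and the two neighboring rows outside $Q$. Its cells in these two rows lie in no block and in no other pin.

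Take $I$ and $J$ large enough to contain all blocks and pins. Let $\mathcal B(\mathcal S)$ be the set of adjacent minors of order $k$ that lie inside a block or inside a pin.

Write the columns of a pin as
$$c_1,\dots,c_{k-1},\ z,\ c_k,\dots,c_{2k-3}.$$
We call a table *nondegenerate* if no adjacent minor of order $r$ inside a block vanishes and, in every pin, any $k$ consecutive vectors $c_i$ are independent. This is an open condition. The $k-1$ minors of a pin then say that $z\in H_1\cap\dots\cap H_{k-1}$. By Lemma 4.2, they vanish if and only if $z$ is a multiple of $c_{k-1}$.

**Example 4.5.** For $k=4$, a pin at the top of a block has three minors, and in a nondegenerate table they force the form
$$\left(\begin{array}{cccccc} *&*&a_1&\kappa a_1&*&*\\ *&*&a_2&\kappa a_2&*&*\\ \hline *&*&a_3&\kappa a_3&*&*\\ *&*&a_4&\kappa a_4&*&*\end{array}\right).$$
The two rows below the line are the band. Inside the block, the effect is that one $2\times2$ minor vanishes.

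**Proposition 4.6.** *Let $k\ge4$ and $\mathcal B=\mathcal B(\mathcal S)$. For every real realization $\sigma$ there is $p\in V_{\mathcal B}$ with*
$$(V_{\mathcal B},p)\approx(R(\mathcal S),\sigma).$$
*Suppose also that $\mathcal S$ has $T$ ties, and that near $\sigma$ the set $R(\mathcal S)$ is a manifold of codimension $e$ in the space of all choices of matrices and hyperplanes. Then near $p$ the model is a manifold of codimension $\#\mathcal B-(2r-4)T+e$ in $\Delta$.*

*Proof.* The equations are homogeneous, so we may work with all positive tables, without normalizing. We first describe the nondegenerate solutions, and then find one that corresponds to $\sigma$.

*Step 1: the blocks.* By Lemma 4.1, the equations of a block $Q$ hold exactly when
$$p_{i,j}=u_i^Qv_j^Q\qquad\text{for }(i,j)\in Q,$$
with row vectors $u_i^Q$ and column vectors $v_j^Q$ of length $r$. Nondegeneracy in $Q$ means that any $r$ consecutive vectors $u_i^Q$ are independent, and likewise for the $v_j^Q$.

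Two such factorizations of a matrix of rank $r$ differ by a unique change of basis, and every overlap of blocks has rank $r$. Proceeding along each of the two trees, we can therefore make the vectors of overlapping blocks agree on their common rows and columns. This determines all vectors once a basis is chosen for each tree.

Let $Q$ be the block of $L_s$ just before the merge, and let $Q'$ be the block just after it. There is a unique $A_s\in\mathrm{GL}_r(\mathbb R)$ such that, on the common rows and columns,
$$u_i^{Q'}=u_i^QA_s,\qquad v_j^{Q'}=A_s^{-1}v_j^Q .$$
Conversely, any vectors and matrices satisfying these identifications define the entries of the blocks consistently. By Cramer's rule the correspondence is regular in both directions, once the two bases are added as free parameters.

The blocks meeting a given row form disjoint paths in the graph. The blocks meeting a given column form disjoint stars, possibly single edges or vertices. Hence the identifications contain no cycle. The data reduce to $A_0,\dots,A_g$ and one vector for each path and each star, subject only to open conditions.

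The rows of a band enter a block when its strand is added, and leave when the strand is deleted. Thus each strand owns $r-1$ paths. Their vectors span a hyperplane, which changes at the merge as in Definition 4.4.

*Step 2: the pins.* Consider a tie, with hyperplanes $\ell$ and $\ell'$. Choose nonzero column vectors $\alpha$ and $\alpha'$ annihilating them. Let $v,v'$ be the vectors of the two central columns of the first group, and let $\tilde v,\tilde v'$ be those of the second group. They span planes $\Pi$ and $\tilde\Pi$. We restrict to the open set where $\Pi\ne\tilde\Pi$ at every tie.

A pin holds when its two central columns are proportional. On the band of $\ell$, in the first group, this says that $v'-\kappa v\in\langle\alpha\rangle$ for some $\kappa$. Positivity gives $v\notin\langle\alpha\rangle$, so the condition is equivalent to $\alpha\in\Pi$, and $\kappa$ is a regular function of the table. The rest of the pin merely determines the two entries of $z$ outside the block.

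The four pins therefore impose $\alpha,\alpha'\in\Pi\cap\tilde\Pi$ on the data of Step 1. This intersection has dimension at most one, so the condition is equivalent to
$$\ell=\ell',\qquad v'=\kappa v+b\alpha,\qquad \tilde v'=\tilde\kappa\tilde v+\tilde b\alpha$$
for some scalars $\kappa,b,\tilde\kappa,\tilde b$. We use these scalars as free parameters in place of $v'$ and $\tilde v'$.

Finally, the vectors of a band amount to a hyperplane together with a basis of it, and in a local chart the basis is a free parameter in $\mathrm{GL}_{r-1}$. All entries not yet determined are free. Consequently, at any positive nondegenerate solution with $\Pi\neq\tilde\Pi$ at every tie, the model is stably equivalent to $R(\mathcal S)$ at the associated realization.

*Step 3: a positive solution.* Given $\sigma$, choose generic column vectors $\varphi$ and $\varphi'$, to be used before and after the merge respectively. Neither annihilates a hyperplane of $\sigma$. Moreover, if a strand of $L_s$ reaches the merge with hyperplane $\ell$, then $\varphi$ and $A_s\varphi'$ define independent linear forms on $\ell$. Here we use $\dim\ell=r-1\ge2$.

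For each path, we want a vector that satisfies $u\varphi>0$ in its blocks before the merge and $u\varphi'>0$ in its blocks after the merge. It must lie in the prescribed hyperplane if the path belongs to a strand. These are at most two inequalities, given by independent forms, so they define a nonempty open set. Choose all these vectors generically in their open sets. Any $r$ consecutive rows meet at most one band, so their vectors are independent.

For a star lying entirely before the merge, choose $v$ generic and close to $\varphi$. For any other star, choose $v$ generic and close to $\varphi'$, in the basis used after the merge. The exceptions are the vectors $v'$ and $\tilde v'$ of a tie, for which we take $v+b\alpha$ and $\tilde v+b\alpha$ with $b\ne0$ small.

All entries in the blocks are then positive. At the merge this uses the fact that the rows of each earlier block are rows of the merged block. Any $r$ consecutive columns meet at most one central pair, so their vectors are independent. Also $\Pi\ne\tilde\Pi$, because $r\ge3$.

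It remains to fill the outer rows of the pins. Any $k$ consecutive vectors $c_i$ include $c_{k-1}$, which equals $z$ on the band. Restricted to the band, they therefore span the same space as $k+1$ consecutive columns of the block, and this space has dimension $r-1=k-2$. Generic positive entries in the two outer rows make them independent. Set $z=c_{k-1}$, and give positive values to all remaining cells.

*Step 4: the dimension.* Let $b_0$ be the number of minors inside blocks, so that $\#\mathcal B=b_0+4rT$. On nondegenerate tables these $b_0$ equations define a manifold of codimension $b_0$: they have distinct lower right cells with nonzero cofactors, so their Jacobian has full rank. In the coordinates of Step 1, the ties determine $8T$ outer entries and remove $r-2$ parameters from each of $2T$ vectors. They also impose codimension $e$ on the matrices and hyperplanes. The total is
$$b_0+8T+2(r-2)T+e=\#\mathcal B-(2r-4)T+e.\qquad∎$$

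If zero entries are allowed, a simpler pin is available, and it also works in order $3$.

**Proposition 4.7.** *Let $k\ge3$, and let $\mathcal S$ be a schedule. There is a set $\mathcal B$ of adjacent minors of order $k$ such that, for every realization $\sigma$ over $\mathbb K$, some $p\in W_{\mathcal B}(\mathbb K)$ satisfies $(W_{\mathcal B}(\mathbb K),p)\approx(R(\mathcal S),\sigma)$.*

*Proof.* Keep the blocks. At each tie, replace the four pins by two of size $k\times(2k-1)$, one for each tied strand, placed in the same consecutive middle columns. Write the columns of such a pin as $c_1,\dots,c_{k-1},z,c_k,\dots,c_{2k-2}$, and define nondegeneracy as before. By Lemma 4.2 with $s=k$, the $k$ minors of the pin vanish if and only if $z=0$.

Step 1 is unchanged. In Step 2, the two pins determine the outer entries of $z$ and say that the nonzero vector $v$ of the central column annihilates both $\ell$ and $\ell'$. Equivalently, $\ell=\ell'$ and $v=b\alpha$ for a free nonzero scalar $b$.

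In Step 3, choose all free parameters generically. The blocks are nondegenerate for the same reasons as before. Any $k$ consecutive vectors $c_i$ again have rank $k-2$ on the band, so generic outer rows make them independent. ∎

## 5. Three-manifolds

Put $G=\mathrm{PGL}_r(\mathbb K)$. For a finitely presented group $\pi$, we identify a homomorphism in $\operatorname{Hom}(\pi,G)$ with its values on a finite set of generators. Different generating sets give isomorphic sets. All $3$-manifolds below are connected.

**Lemma 5.1.** *Let $M$ be a closed orientable $3$-manifold. There is a schedule $\mathcal S$ such that, for every $\rho\in\operatorname{Hom}(\pi_1M,G)$, some realization $\sigma$ satisfies*
$$(R(\mathcal S),\sigma)\approx(\operatorname{Hom}(\pi_1M,G),\rho).$$
*If $\operatorname{Hom}(\pi_1M,G)$ is a manifold of dimension $d$ near $\rho$, then $R(\mathcal S)$ is a manifold near $\sigma$, of codimension $e=(r-1)T-d$, where $T$ is the number of ties.*

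*Proof.* Take a Heegaard splitting of $M$ of genus $g\ge1$. It provides a handlebody $\mathcal H$ and $g$ disjoint simple closed curves on $\partial\mathcal H$, none bounding a disc in $\partial\mathcal H$. The group $\pi_1M$ is the quotient of $\pi_1\mathcal H$ by the normal closure of these curves.

Write $\mathcal H=\Omega\times[0,1]$, where $\Omega$ is a rectangle with $g$ rectangular holes. The holes lie one above another, each extending from abscissa $x_1$ to abscissa $x_2$. They leave $g+1$ corridors, numbered $0,\dots,g$ from the top. Call $\Omega\times\{1\}$ the front face. After an isotopy we may assume that:

1. the curves miss the left and right end faces of $\mathcal H$, and meet the levels $x=x_1$ and $x=x_2$ only in the interior of the front face;
2. the curves contain two horizontal segments of the front face passing completely through each corridor.

Indeed, the four sets to be avoided are contractible. These sets and the required segments have disjoint disc neighborhoods in $\partial\mathcal H$. Any two orientation-preserving embeddings of a finite union of discs in a connected oriented surface are isotopic. Apply this fact to small discs that miss the curves and small discs that meet them in a diameter.

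Replace each curve by $r+1$ nearby parallel copies, and call their union $\Gamma$. Put $\Gamma$ in general position, so that the only critical points of $x$ on $\Gamma$ are finitely many local extrema, at distinct levels other than $x_1$ and $x_2$.

Now sweep from left to right. A generic level meets $\partial\mathcal H$ in one circle, or in $g+1$ circles if $x_1<x<x_2$. Orient each circle downward across the front face. Cutting it at a point outside $\Gamma$ turns its intersection with $\Gamma$ into a list. We record the sweep as follows.

- To move a cut past a point of $\Gamma$, add a strand at one end of the list, tie, and delete the strand at the other end.
- At a local minimum, first move the cut to the place where the two new points appear. Add a strand at each end, and tie.
- At a local maximum, first move the cut between the two points about to meet. Tie, and delete both strands.
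- Just before $x_1$ and just before $x_2$, move all cuts to the back face. By condition 1, crossing these levels is then a split and a merge, respectively.

Start with the two strands created at the first minimum and tie them. Stop with the tie at the last maximum.

Every list has at least two strands. In the corridors this follows from condition 2. Elsewhere, a level circle bounds a disc in $\partial\mathcal H$, so it meets $\Gamma$ in an even number of points. Between the first minimum and the last maximum this number is not zero, since otherwise the disc would contain a component of $\Gamma$.

We have obtained a schedule in which the strands are arcs of $\Gamma$ and the ties join consecutive arcs. In particular, there are exactly $T$ strands.

Follow a component $\gamma$ of $\Gamma$ and eliminate the hyperplanes one at a time. What remains is one hyperplane $\ell_\gamma$ and one equation
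$$\ell_\gamma h_\gamma=\ell_\gamma .$$
The product $h_\gamma$ has a factor $A_s$ each time $\gamma$ leaves corridor $s$ through the level $x_2$, and a factor $A_s^{-1}$ each time it enters corridor $s$ through that level. The same rule defines a homomorphism $\pi_1\mathcal H\to\mathrm{GL}_r(\mathbb K)$ that sends a free basis to $A_1A_0^{-1},\dots,A_gA_0^{-1}$. The matrix $h_\gamma$ is conjugate to the image of $\gamma$.

If we start parallel copies side by side, they have the same matrix $h_\gamma$. Choose their $r+1$ hyperplanes in general position, which is an open condition. A matrix fixes all of them if and only if it is scalar. The equations therefore say exactly that the induced homomorphism $\pi_1\mathcal H\to G$ factors through $\pi_1M$.

The remaining parameters are free: the matrix $A_0$, the $g$ scalars lost in passing to $G$, and $g(r+1)$ hyperplanes. This proves the stable equivalence. These parameters contribute dimension
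$$r^2+g+g(r+1)(r-1)=(g+1)r^2 .$$
The space of all matrices and hyperplanes has dimension $(g+1)r^2+(r-1)T$, which gives the value of $e$. ∎

Lemma 5.1 and Propositions 4.6 and 4.7 combine to give the following result.

**Theorem 5.2.** *Let $M$ be a closed orientable $3$-manifold, and let $\rho\in\operatorname{Hom}(\pi_1M,\mathrm{PGL}_{k-1}(\mathbb K))$. If $k\ge3$, this representation space at $\rho$ is stably equivalent to some $W_{\mathcal B}(\mathbb K)$ of order $k$ at one of its points. If $k\ge4$ and $\mathbb K=\mathbb R$, the same holds with a weakened model $V_{\mathcal B}$ in place of $W_{\mathcal B}(\mathbb K)$.*

We next construct manifolds with prescribed representations. Two classical ideas are involved. One is the observation of Burde [4] and de Rham [12] that triangular representations detect the zeros of Alexander polynomials. The other is the isotropy of the cohomology of a $3$-manifold inside that of its boundary.

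Let $\mathfrak g$ be the Lie algebra of $G$. Given $\rho:\pi\to G$, let $Z^1(\pi)$ be the space of maps $z:\pi\to\mathfrak g$ with
$$z(ab)=z(a)+\operatorname{Ad}\rho(a)\,z(b).$$
These cocycles are the solutions of the linearized equations of $\operatorname{Hom}(\pi,G)$ at $\rho$ [13]. By the implicit function theorem, near $\rho$ the set $\operatorname{Hom}(\pi,G)$ is contained in a manifold of dimension $\dim Z^1(\pi)$.

**Proposition 5.3.** *Let $r\ge2$, $f\in\mathbb Q[t_1,\dots,t_n]$ and $Y=\{t\in\mathbb K^n:f(t)=0\}$. Let $y\in Y$ satisfy $\nabla f(y)\ne0$. There are a closed orientable $3$-manifold $M$ and a representation $\rho$ such that*
$$(\operatorname{Hom}(\pi_1M,G),\rho)\approx(Y,y).$$
*Near $\rho$, the set $\operatorname{Hom}(\pi_1M,G)$ is a manifold of positive dimension.*

*Proof.* Adding a dummy variable if necessary, assume that $n$ is even. After a rational translation of the coordinates, we may assume that
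$$y_i\ne0\ \text{ for all } i,\qquad f(1,\dots,1)\ne0,\qquad f(y_1^{-1},\dots,y_n^{-1})\ne0 .$$
To see this, translate by $q$. The last two values become $f(\mathbf 1-q)$ and $f((y+q)^{-1}-q)$, with inverses taken coordinatewise. Both are nonzero rational functions of $q$, so a suitable $q\in\mathbb Q^n$ exists. Clearing denominators, write $f=\sum_m f_mt^m$ with $f_m\in\mathbb Z$.

*Step 1: the manifold.* Let $N$ be the product of a circle and a closed orientable surface of genus $n/2$. Its fundamental group is generated by surface generators $a_1,\dots,a_n$, whose product of commutators is trivial, and by a central element $c$. Let $N'=N\#(S^1\times S^2)$, so that $\pi_1N'=\pi_1N*\langle x\rangle$. Put
$$w=\prod_m\,(a^mxa^{-m})^{f_m},\qquad a^m=a_1^{m_1}\cdots a_n^{m_n},$$
with the factors in any fixed order.

Choose a knot in $N'$ representing $w$. Let $E$ be its exterior, $\mu$ a meridian, and $\lambda$ a longitude that maps to $w$ in $\pi_1N'$. Let $M$ be the Dehn filling of $E$ along $\lambda$. Then
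$$\pi_1N'=\pi_1E/\langle\!\langle\mu\rangle\!\rangle,\qquad \pi_1M=\pi_1E/\langle\!\langle\lambda\rangle\!\rangle .$$

*Step 2: the representation.* Put $y^{(1)}=y$ and $y^{(2)}=\mathbf 1$, and choose generic $y^{(3)},\dots,y^{(r)}\in(\mathbb K\setminus\{0\})^n$. With coordinatewise division,
$$f(y^{(i)}/y^{(j)})\ne0\qquad\text{for all }(i,j)\ne(1,2).\tag{5.1}$$
Let $E_{ij}$ denote the matrix units. For a small $\xi\ne0$, define $\rho$ on $\pi_1N'$ by
$$\rho(c)=\operatorname{diag}(2,1,3,\dots,r),\qquad \rho(a_i)=\operatorname{diag}\bigl(y^{(1)}_i,\dots,y^{(r)}_i\bigr),\qquad \rho(x)=1+\xi E_{12}.$$

An element of $G$ close to $\rho(c)$ has eigenvalues of distinct moduli. Its centralizer is therefore the diagonal group in its eigenbasis. It follows that $\operatorname{Hom}(\pi_1N,G)$ is, near $\rho$, a manifold of dimension
$$d=r^2-1+n(r-1).$$
A cocycle satisfies $(1-\operatorname{Ad}\rho(c))z(a_i)=(1-\operatorname{Ad}\rho(a_i))z(c)$, and the kernel of $1-\operatorname{Ad}\rho(c)$ has dimension $r-1$. Hence $\dim Z^1(\pi_1N)\le d$. Thus $\operatorname{Hom}(\pi_1N',G)$ is a manifold of dimension $d'=d+\dim G$ near $\rho$, and $\dim Z^1(\pi_1N')=d'$.

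*Step 3: evaluation on $w$ is a submersion at $\rho$.* Let the $a_i$ vary among diagonal matrices, and let $t_i$ be the ratio of the first entry of $a_i$ to the second. With $x=1+\xi E_{12}$ we find
$$w=1+\xi f(t)E_{12}.\tag{5.2}$$
In particular $\rho(w)=1$. Since $\xi\nabla f(y)\ne0$, the image of the differential of $w$ contains $E_{12}$.

At $\xi=0$, the differential of $w$ with respect to $x$ multiplies $E_{ij}$ by $f(y^{(i)}/y^{(j)})$. By (5.1) it maps onto $\mathfrak g/\mathbb KE_{12}$, and by continuity this remains true for small $\xi$. So the full differential is surjective. Consequently $\{w=1\}$ is, near $\rho$, a submanifold of $\operatorname{Hom}(\pi_1N',G)$ of dimension $d$.

*Step 4: the set $\{w=1\}$.* Use blocks of sizes $1,1,r-2$; the last is absent if $r=2$. Consider the representations
$$c=h\operatorname{diag}(\beta,1,C)h^{-1},\qquad a_i=h\operatorname{diag}(t_i,1,P_i(C))h^{-1},\qquad x=h(1+\xi E_{12})h^{-1}.$$
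Here $t\in Y$, the numbers $\beta$ and $\xi$ are scalars, $C$ is a square matrix of size $r-2$, the $P_i$ are polynomials of degree less than $r-2$, and $h$ is a matrix whose diagonal blocks are identities. All parameters stay near the values that give $\rho$, with $h$ near $1$. The computation (5.2) shows that $w=1$ on this family.

The parametrization has a regular inverse. Scale $x$ to have trace $r$. The image of $x-1$ is a line invariant under $c$, and its kernel is a hyperplane invariant under $c$. Scale $c$ to act as $1$ on the quotient by this hyperplane; its eigenvalue on the line is then $\beta$. The three spaces
$$\ker(c-\beta),\qquad\ker(c-1),\qquad\operatorname{im}\bigl((c-\beta)(c-1)\bigr)$$
determine $h$. We can now read off $\xi$, $C$, $t_i$ and $P_i(C)$. Finally, $P_i(C)$ determines $P_i$, since $C$ has distinct eigenvalues.

The number of parameters is
$$(n-1)+2+(r-2)^2+n(r-2)+\bigl(r^2-2-(r-2)^2\bigr)=d .$$
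The family is thus a $d$-dimensional submanifold of the $d$-dimensional manifold $\{w=1\}$, and the two coincide near $\rho$. Hence $(\{w=1\},\rho)\approx(Y,y)$.

*Step 5: the meridian stays trivial.* Regard $\rho$ as a representation of $\pi_1E$. It is trivial on both $\mu$ and $\lambda$. Given $z,z'\in Z^1(\pi_1E)$, pair their cup product by the Killing form to obtain a class in $H^2(E;\mathbb K)$. This class vanishes on the torus $\partial E$, which is null-homologous because $E$ is compact and orientable. Therefore
$$\langle z(\mu),z'(\lambda)\rangle=\langle z(\lambda),z'(\mu)\rangle .$$
By Step 3, we can take $z'$ from $Z^1(\pi_1N')$ with any prescribed value $z'(\lambda)\in\mathfrak g$. Such a cocycle has $z'(\mu)=0$. Since the Killing form is nondegenerate, $z(\mu)=0$.

Every cocycle on $\pi_1E$ thus descends to $\pi_1N'$, so $\dim Z^1(\pi_1E)=d'$. Near $\rho$, the set $\operatorname{Hom}(\pi_1E,G)$ lies in a manifold of dimension $d'$ and contains the manifold $\operatorname{Hom}(\pi_1N',G)$ of the same dimension. The two representation spaces therefore coincide near $\rho$. Imposing $\lambda=1$, we conclude that $\operatorname{Hom}(\pi_1M,G)$ coincides near $\rho$ with the set of Step 4. ∎

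## 6. Universality and examples

We can now prove the main result.

**Theorem 6.1.** *Let $f\in\mathbb Q[t_1,\dots,t_n]$, let $Y$ be its zero set in $\mathbb K^n$, and let $y\in Y$ satisfy $\nabla f(y)\ne0$.*

1. *If $k\ge4$ and $\mathbb K=\mathbb R$, there are a table size $I\times J$, a set $\mathcal B$ of adjacent minors of order $k$, and a table $p\in V_{\mathcal B}$ such that $(V_{\mathcal B},p)\approx(Y,y)$. Near $p$, the model is a manifold of dimension greater than $IJ-1-\#\mathcal B$.*
2. *If $k\ge3$, there are a table size, a set $\mathcal B$ of adjacent minors of order $k$, and $p\in W_{\mathcal B}(\mathbb K)$ such that $(W_{\mathcal B}(\mathbb K),p)\approx(Y,y)$.*

*Proof.* Apply Theorem 5.2 to the manifold and representation of Proposition 5.3. In part 1, Proposition 4.6 and Lemma 5.1 give the codimension
$$\#\mathcal B-(2r-4)T+(r-1)T-d=\#\mathcal B-(r-3)T-d .$$
This is less than $\#\mathcal B$, because $r\ge3$ and $d>0$. ∎

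Every irreducible variety over $\mathbb Q$ is birational to a hypersurface. So part 2, with $\mathbb K=\mathbb C$, shows that every such variety is stably birational to a component, irreducible over $\mathbb Q$, of a variety defined by some adjacent $3\times3$ minors.

For the examples, fix $k\ge4$. Part 1 provides an open neighborhood $U$ of $p$ in $V_{\mathcal B}$, an open box $O\subseteq\mathbb R^m$, and a regular open map
$$\theta:U\times O\to Y .$$

**Example 6.2 (no parametrization).** Take $f=t_1^3+t_2^3-1$ and $y=(1,0)$. This curve has genus one, so every rational map from an open subset of an affine space to $Y$ is locally constant. Hence $\theta$ does not depend on its second argument, and $\theta(U)$ contains an arc of $Y$.

Let $\psi$ be any rational map, with real coefficients, from an open subset of an affine space into $V_{\mathcal B}$. Then $\theta\circ\psi$ is locally constant on $\psi^{-1}(U)$, so it takes only countably many values. It follows that *no countable family of rational parametrizations with values in $V_{\mathcal B}$ covers $U$.*

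**Example 6.3 (no rational tables).** Take $f=t^2-2$ and $y=\sqrt2$. If $U$ contained a table with rational entries, evaluating $\theta$ at this table and at a rational point of $O$ would give a rational square root of $2$. Thus *the model has a nonempty open part that contains no table of observed relative frequencies, for any sample size.*

By Theorem 3.2 and the parametrization in [5], neither example can occur for a model of order $2$ or $3$. By Lemma 3.1, neither can occur for $W_{\mathcal B}(\mathbb R)$ in order $2$. Both thresholds in Theorem 6.1 are therefore sharp.

**Remark 6.4.** The dimension statement also affects testing. Under multinomial sampling from the table $p$ of part 1, the usual asymptotic theory for smooth models applies [3, Chapter 14]. The likelihood ratio statistic has a chi-square limit whose number of degrees of freedom is the local codimension $\#\mathcal B-(k-4)T-d$. This is smaller than the value $\#\mathcal B$ that is correct for all models of order $2$.

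## 7. Final remarks and future work

On strictly positive tables, the situation depends on the order of the minors as follows. Order $2$ gives log-linear models, as shown in [5]. Order $3$ gives finitely many rationally parametrized pieces. Every order $k\ge4$ gives, up to affine factors, neighborhoods of arbitrary nonsingular real points of hypersurfaces over $\mathbb Q$.

Several questions remain. We have not shown that every singularity occurs; Theorem 5.2 supplies those of the representation spaces of closed orientable $3$-manifolds. The parts constructed in Theorem 6.1 exceed the expected dimension, but we do not claim that they have the largest dimension in their models. Our sets $\mathcal B$ are specially chosen, and the theorems say nothing about universality when all adjacent minors are imposed. Finally, we have made no attempt to keep the tables small. It would be useful to know the smallest table on which a model of order $4$ fails to be covered by rational parametrizations.
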